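# The singular part of the quantum Lebesgue decomposition and the limits of Gaussian representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $C^2$ quantum statistical model on a finite dimensional Hilbert space, the singular part of the Fujiwara–Yamagata Lebesgue decomposition is, to second order, a matrix-valued quadratic form. We prove that the local i.i.d. model can be produced by channels from some quantum Gaussian shift model, with vanishing error, if and only if this form is a sum of squares. Otherwise, on a fixed ball of local parameters, the least asymptotic error attainable with Gaussian Fisher information at most $\lambda$ has exact order $1/(\lambda\log\lambda)$ as $\lambda\to\infty$. We also give a three-parameter model on $\mathbb C^4$ for which the asymptotic representation theorem fails on every quantum Gaussian shift model.

## 1 Introduction

Fujiwara and Yamagata [1, 2] extended the quantum local asymptotic normality (q-LAN) of [3] to models $\{\rho_\theta\}$ whose rank may drop at the reference point, which we take to be $\theta=0$. Their tool is the quantum Lebesgue decomposition
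$$
\rho_\theta=R_\theta\rho_0R_\theta+\rho_\theta^\perp\qquad(R_\theta\ge0,\ \rho_\theta^\perp\ge0,\ \operatorname{Tr}\rho_0\rho_\theta^\perp=0).
$$
They proved that the i.i.d. extension of a smooth model with nonsingular Fisher information is q-LAN when
$$
\operatorname{Tr}\rho_\theta^\perp=o(|\theta|^2). \tag{1}
$$
The paper [1] ends by asking for a representation theorem: can every limit law of measurements on $\rho_{h/\sqrt n}^{\otimes n}$ be obtained by measuring a quantum Gaussian shift model? The same authors later proved such a theorem, which covers i.i.d. models satisfying (1) [4, Remark 2.3 and Theorem 2.4]. In general, the Gaussian model must be larger than the one generated by the symmetric logarithmic derivatives (SLDs) [4, Example 2.1].

For a $C^2$ model, the left-hand side of (1) is always $O(|\theta|^2)$, and one might hope that a further enlargement makes (1) unnecessary. For example, the classical model $(1-\theta^2,\theta^2)$ violates (1) and has a Poisson limit with mean $h^2$. No classical Gaussian shift reproduces this limit, but photon counting on a coherent state does.

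We determine how far this can be pushed. Write $\rho_\theta^\perp=M(\theta)+o(|\theta|^2)$, where $M$ is a quadratic form with positive matrix values. Condition (1) says that $M=0$. For finite dimensional $C^2$ models we prove the following.

- The local model can be simulated by channels from a quantum Gaussian shift model exactly when $M$ is a sum of squares. The representation theorem then holds. The same condition is necessary and sufficient for the representation theorem to hold after adjoining any independent $C^2$ model that satisfies (1) (Theorem 7).
- If $M$ is not a sum of squares, the best asymptotic simulation error on a fixed ball, using Fisher information at most $\lambda$, has order $1/(\lambda\log\lambda)$ for large $\lambda$ (Theorem 11).
- There is a real analytic model with nonsingular Fisher information, and a sequence of two-valued measurements on it, whose limit law is realized on no quantum Gaussian shift model (Section 5.1).

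Gaussian approximation by channels is known for faithful states with simple spectrum [5], for models of constant rank under a spectral condition [6], and for unitary orbits of arbitrary rank [7]. The recent testing theory in [8] uses the representation theorem under the hypotheses of [4]. None of these results covers $M\ne0$. In that case the SLD Fisher information is known to differ from the Bures metric, and the Cramér–Rao bound can fail [9, 10].

The algebra behind our first example is due to Choi [11] and Choi and Lam [12]. We also use Tsang's Poisson states [13], and the principle from probabilistic metrology that postselection can sharpen an estimate [14, 15]. To our knowledge, the link between sums of squares and Gaussian representation is new, as is the rate.

Section 2 introduces $M$ and shows how to extract it from a sample. Section 3 proves the characterization and Section 4 the rate. Three examples occupy Section 5, and Section 6 lists what remains open. Standard facts about Gaussian and Poisson states, labelled (G1)–(G3) and (P1)–(P3), are collected in the Appendix.

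## 2 Singular form

Throughout, $\{\rho_\theta\}$ is a $C^2$ family of density operators on a finite dimensional space $\mathcal H$, with $\theta$ in a neighbourhood of $0\in\mathbb R^d$. Repeated upper and lower indices are summed. An *operation* is a completely positive trace-nonincreasing map, and a *channel* is a trace-preserving one. For operators depending on $n$ and $h$, the symbol $o(1)$ means convergence to zero in trace norm, uniformly for $h$ in compact sets.

Put $\mathcal H_0=\operatorname{supp}\rho_0$, $\mathcal K=\ker\rho_0$ and $k=\dim\mathcal K$. On $\mathcal H_0\oplus\mathcal K$, write
$$
\rho_\theta=\begin{pmatrix}\sigma_\theta&\alpha_\theta\\ \alpha_\theta^*&\beta_\theta\end{pmatrix}.
$$
For small $\theta$ we have $\sigma_\theta>0$, and [1, Section 3.1] gives
$$
\rho_\theta^\perp=\beta_\theta-\alpha_\theta^*\sigma_\theta^{-1}\alpha_\theta,\qquad
R_\theta=E^*\begin{pmatrix}\sigma_\theta\#\sigma_0^{-1}&0\\0&I\end{pmatrix}E,\qquad
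E=\begin{pmatrix}I&\sigma_\theta^{-1}\alpha_\theta\\0&I\end{pmatrix}.
$$
Here $\#$ is the operator geometric mean, and operators on $\mathcal K$ are extended by zero to $\mathcal H$.

Both $\rho_\theta^\perp$ and $\beta_\theta$ are positive, of class $C^2$, and zero at $\theta=0$. Hence there are quadratic forms $M$ and $b$ with
$$
\rho_\theta^\perp=M(\theta)+o(|\theta|^2),\qquad \operatorname{Tr}\beta_\theta=b(\theta)+o(|\theta|^2).
$$
It follows that $R_\theta=I+\frac12\theta^iL_i+O(|\theta|^2)$, where the $L_i$ are SLDs at $0$. In particular $\operatorname{Tr}\rho_0L_i=0$. We regard the SLD Fisher information as the quadratic form $J(h)=\operatorname{Tr}\rho_0(h^iL_i)^2$, and we allow it to be singular.

**Definition 1.** We call $M$ the *singular form* of the model. It is a *sum of squares* if $M(h)=V(h)V(h)^*$ for a complex rectangular matrix $V(h)$ depending linearly on $h\in\mathbb R^d$.

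Equivalently, $M(h)=h^ih^jQ_{ij}$ for a positive block matrix $(Q_{ij})$. The trace of this block matrix is a linear function of $M$, so the sums of squares form a closed cone. If the $\rho_\theta$ commute, then $M$ is diagonal and is a sum of squares.

Compressing a single system to $\mathcal K$ yields $\beta_\theta$, which contains a contribution from the absolutely continuous part. The next lemma removes that contribution by a collective operation.

**Lemma 2.** *There are operations $\Lambda^{(n)}$ from $\mathcal H^{\otimes n}$ to $\mathcal K$ such that*
$$
\Lambda^{(n)}\big(\rho_{h/\sqrt n}^{\otimes n}\big)=e^{-b(h)}M(h)+o(1).
$$

*Proof.* Let $\mathcal N_j=\mathcal H_0^{\otimes(j-1)}\otimes\mathcal K\otimes\mathcal H_0^{\otimes(n-j)}$ and $\mathcal N=\bigoplus_j\mathcal N_j$. For $G:\mathcal H_0\to\mathcal K$, define
$$
T(G)=\sum_{j=1}^nI^{\otimes(j-1)}\otimes G\otimes I^{\otimes(n-j)}:\mathcal H_0^{\otimes n}\to\mathcal N.
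$$
Set $\theta=h/\sqrt n$ and $G_\theta=\alpha_\theta^*\sigma_\theta^{-1}$. Comparing blocks shows that the compression of $\rho_\theta^{\otimes n}$ to $\mathcal N$ is
$$
T(G_\theta)\sigma_\theta^{\otimes n}T(G_\theta)^*+D,\qquad
D=\bigoplus_j\sigma_\theta^{\otimes(j-1)}\otimes\rho_\theta^\perp\otimes\sigma_\theta^{\otimes(n-j)}. \tag{2}
$$
Note that $\operatorname{Tr}D=O(1)$ and $\|G_\theta\|_2^2=O(1/n)$.

Let $H=\sum_aT(G_a)T(G_a)^*$, where $G_a$ runs over the matrix units. Let $P$ be the spectral projection of $H$ on $\mathcal N$ for $[0,\sqrt n]$. It does not depend on $h$. By the Cauchy–Schwarz inequality, $T(G)T(G)^*\le\|G\|_2^2H$, so
$$
\|PT(G_\theta)\|^2\le\sqrt n\,\|G_\theta\|_2^2\to0.
$$
Thus compression by $P$ reduces the first term of (2) to $o(1)$.

Each diagonal block of $H$ equals $(\dim\mathcal H_0)I$. Since $D$ is block diagonal,
$$
\operatorname{Tr}(I-P)D\le n^{-1/2}\operatorname{Tr}HD=O(n^{-1/2}).
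$$
The inequality $\|D-PDP\|_1\le2\sqrt{\operatorname{Tr}D\,\operatorname{Tr}(I-P)D}$ now gives $P\rho_\theta^{\otimes n}P=D+o(1)$.

After compressing by $P$, measure $j$ and discard all factors but the $j$th. This sends $D$ to $n(\operatorname{Tr}\sigma_\theta)^{n-1}\rho_\theta^\perp$, which converges to $e^{-b(h)}M(h)$. ∎

In the other direction, a sample can be assembled from a coherent state $\gamma(\cdot)$ and a Poisson state $\Pi(\cdot)$. Put $A_0h=\frac12h^iL_i\sqrt{\rho_0}$. As a Hilbert–Schmidt vector, it is orthogonal to $\sqrt{\rho_0}$ and has squared norm $J(h)/4$.

**Lemma 3.** *There are channels that map $\gamma(A_0h)\otimes\Pi(M(h))$ to $\rho_{h/\sqrt n}^{\otimes n}+o(1)$.*

*Proof.* Let $\bar\rho_\theta$ be the normalization of $R_\theta\rho_0R_\theta$. It is purified by the normalization of $R_\theta\sqrt{\rho_0}$, which equals $\sqrt{\rho_0}+A_0\theta+o(|\theta|)$. By (G3) and a partial trace, we obtain $\bar\rho_{h/\sqrt n}^{\otimes n}+o(1)$ from $\gamma(A_0h)$.

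With $\mu=\operatorname{Tr}M(h)$, we have
$$
\rho_{h/\sqrt n}=(1-\mu/n)\,\bar\rho_{h/\sqrt n}+M(h)/n+o(1/n).
$$
So, up to $o(1)$, the state $\rho_{h/\sqrt n}^{\otimes n}$ arises from $\bar\rho_{h/\sqrt n}^{\otimes n}$ by replacing a $\mathrm{Binomial}(n,\mu/n)$ number of uniformly chosen factors with $M(h)/\mu$.

Use the particles of $\Pi(M(h))$ for this replacement, doing nothing if there are more than $n$. The additional error is at most the $\ell^1$ distance between the binomial and Poisson laws, which tends to zero uniformly for bounded $\mu$. ∎

## 3 Gaussian representation

A *quantum Gaussian shift model* $\{\phi_h\}_{h\in\mathbb R^d}$ has a fixed covariance and a mean that is linear in $h$. It may have any finite number of classical and quantum coordinates. We denote its SLD Fisher information by $K(h)$.

**Definition 4.** The model $\{\rho_\theta\}$ is *simulated by* $\{\phi_h\}$ if there are channels $\Gamma^{(n)}$ such that
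$$
\Gamma^{(n)}(\phi_h)=\rho_{h/\sqrt n}^{\otimes n}+o(1). \tag{3}
$$
It is *Gaussian representable* if some quantum Gaussian shift model $\{\phi_h\}$ has the following property. Whenever the laws of POVMs $E^{(n)}$ over $\mathbb R^s$ under $\rho_{h/\sqrt n}^{\otimes n}$ converge weakly to probability measures $\mathcal L_h$ for all $h$, there is a POVM $E$ with $\phi_h(E(\cdot))=\mathcal L_h$ for all $h$.

We first give one sufficient and one necessary condition for representation.

**Lemma 5.** *If (3) holds for positive trace-preserving maps $\Gamma^{(n)}$, then the model is Gaussian representable.*

*Proof.* Consider the positive unital maps $f\mapsto\Gamma^{(n)*}(\int f\,dE^{(n)})$ from $C(\mathbb R^s\cup\{\infty\})$ to the von Neumann algebra of $\{\phi_h\}$. They have a cluster point in the pointwise ultraweak topology. This point is positive and unital, so it is integration against a POVM $E$ in that algebra. Since $\phi_h$ is normal, $\phi_h(E(\cdot))=\mathcal L_h$. In particular $\phi_h(E(\{\infty\}))=0$, and we may relabel the outcome $\infty$ as $0$. ∎

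**Lemma 6.** *Let $\{\phi_h\}$ be a quantum Gaussian shift model and let $0\le E\le I$. Unless $\phi_h(E)$ vanishes identically, the first nonzero homogeneous term of its Taylor series at $h=0$ is a sum of squares of real polynomials.*

*Proof.* By (G2), $\phi_h(E)=\|Te(\sqrt\lambda h)\|^2$ for some $\lambda$ and some bounded operator $T$. The vector function $Te(\sqrt\lambda h)$ is real analytic. If $f(h)$ is its first nonzero homogeneous term, the term in question is $\|f(h)\|^2$. The coefficients of $f$ span a finite dimensional space. Taking real and imaginary parts of its coordinates in an orthonormal basis proves the claim. ∎

**Theorem 7 (characterization of Gaussian simulation).** *For a finite dimensional $C^2$ model, the following are equivalent.*

(a) *The singular form $M$ is a sum of squares.*

(b) *The model is simulated by some quantum Gaussian shift model.*

(c) *For every finite dimensional $C^2$ model $\{\tau_\eta\}$ satisfying (1), the model $\{\rho_\theta\otimes\tau_\eta\}$ with parameter $(\theta,\eta)$ is Gaussian representable.*

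(d) *The conclusion of (c) holds when $\tau_\eta$ is the pure state on $\mathbb C^{k+1}$ with vector proportional to $(1,\eta)$, where $\eta\in\mathbb C^k\cong\mathbb R^{2k}$.*

*Under these conditions $\{\rho_\theta\}$ is Gaussian representable, and the least Fisher information of a Gaussian model in (b) is $K(h)=J(h)+4\operatorname{Tr}M(h)$.*

*Proof.* We begin with (a) ⇒ (b). Let $M=VV^*$, and let $\psi_\theta$ be the Hilbert–Schmidt normalization of the block row $(R_\theta\sqrt{\rho_0},\,V(\theta))$. Then
$$
\psi_\theta\psi_\theta^*=\rho_\theta+o(|\theta|^2),\qquad
\psi_\theta=\psi_0+A\theta+o(|\theta|),\qquad Ah=(A_0h,\,V(h))\perp\psi_0.
$$
An error $o(1/n)$ in each factor gives an error $o(1)$ in the $n$th tensor power. Hence (G3) and a partial trace show that $\gamma(Ah)$ simulates the model. Its Fisher information is $4\|Ah\|^2=J(h)+4\operatorname{Tr}M(h)$. Lemma 5 gives representability.

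For (b) ⇒ (c), note that $\{\tau_\eta\}$ satisfies (a), hence (b). Take tensor products of the channels and apply Lemma 5. The pure state model in (d) has no singular part, so (c) implies (d).

We now prove (d) ⇒ (a), assuming $M\ne0$. Let $g$ be the local parameter for $\eta$. Compress $\tau_{g/\sqrt n}^{\otimes n}$ to the symmetric vectors having exactly one factor in $0\oplus\mathbb C^k$. This gives $e^{-|g|^2}gg^*+o(1)$ on $\mathbb C^k$. Apply Lemma 2 to the other sample, and test the two outputs with the projection onto $k^{-1/2}\sum_ie_i\otimes e_i$. Altogether this is a two-valued measurement whose success probability tends to
$$
k^{-1}e^{-b(h)-|g|^2}\langle\bar g,M(h)\bar g\rangle.
$$
By (d) and Lemma 6, $\langle\bar g,M(h)\bar g\rangle=\sum_aq_a(h,g)^2$ for real quadratic forms $q_a$. Each $q_a$ vanishes when $h=0$ and when $g=0$, so it is real bilinear. Thus $q_a=\operatorname{Re}\langle v_a(h),\bar g\rangle$ with $v_a$ linear. Averaging the identities for $g$ and $\sqrt{-1}\,g$, we obtain
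$$
\langle\bar g,M(h)\bar g\rangle=\tfrac12\sum_a|\langle v_a(h),\bar g\rangle|^2.
$$
Therefore $M=\frac12\sum_av_av_a^*$.

It remains to bound $K$ from below. Since $\sqrt{\rho_0}\rho_\theta\sqrt{\rho_0}=(\sqrt{\rho_0}R_\theta\sqrt{\rho_0})^2$, the fidelity $F_\theta=\|\sqrt{\rho_\theta}\sqrt{\rho_0}\|_1$ equals $\operatorname{Tr}\rho_0R_\theta$. Hence
$$
2-2F_\theta=\operatorname{Tr}\rho_0(R_\theta-I)^2+\operatorname{Tr}\rho_\theta^\perp
=\tfrac14J(\theta)+\operatorname{Tr}M(\theta)+o(|\theta|^2).
$$
If (3) holds, then (G2) and the monotonicity of fidelity give
$$
e^{-K(h)/8}\le\lim_nF_{h/\sqrt n}^{\,n}=e^{-(J(h)+4\operatorname{Tr}M(h))/8}.\qquad∎
$$

The last computation identifies the optimal $K$ with four times the Bures metric at $0$; compare [9].

## 4 Rate of Gaussian approximation

When $M$ is not a sum of squares, no finite amount of Gaussian information gives vanishing error. To measure the shortfall, fix $r>0$ and put
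$$
\delta_n(\lambda)=\inf_{\phi,\Gamma}\ \sup_{|h|\le r}\big\|\Gamma(\phi_h)-\rho_{h/\sqrt n}^{\otimes n}\big\|_1.
$$
The infimum is over all quantum Gaussian shift models with $K(h)\le\lambda|h|^2$ and all channels. In this section, constants depend only on the model and on $r$.

### 4.1 Lower bound

An operation on coherent states has an analytic amplitude. We show that if the operation approximates $e^{-b}M$ well, this amplitude is nearly linear below the scale $(\lambda\log\lambda)^{-1/2}$.

**Lemma 8.** *Suppose that $M$ is not a sum of squares. There is $c>0$ such that, for all large $\lambda$ and all operations $\Lambda$,*
$$
\varepsilon:=\sup_{|h|\le r}\big\|\Lambda(\gamma(\sqrt\lambda h))-e^{-b(h)}M(h)\big\|_1\ge\frac{c}{\lambda\log\lambda}.
$$

*Proof.* By Stinespring's theorem, $\Lambda(\gamma(\sqrt\lambda h))=W(h)W(h)^*$ with $W(h)=Te(\sqrt\lambda h)$. Here $T$ is a contraction into the Hilbert–Schmidt operators from an ancillary space to $\mathcal K$. Unmarked norms in this proof are Hilbert–Schmidt norms.

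Fix a unit vector $u\in\mathbb R^d$. The function $w(t)=W(tu)$ extends to the entire function
$$
w(t)=e^{-\lambda t^2/2}\,T\bigoplus_{m\ge0}\frac{(\sqrt\lambda t)^mu^{\otimes m}}{\sqrt{m!}}=\sum_{j\ge0}w_jt^j,
\qquad \|w(t)\|\le e^{\lambda|t|^2}.
$$
Its coefficient $w_1=\sqrt\lambda\,Tu=:V(u)$ is linear in $u$. With $a^2=\max_{|u|=1}\operatorname{Tr}M(u)$, we also have
$$
\|w(t)\|\le a|t|+\sqrt\varepsilon\qquad(-r\le t\le r). \tag{4}
$$

Set
$$
N=\lceil\log\lambda\rceil,\qquad t_1=\sqrt{N/\lambda},\qquad t_0=\frac{t_1}{32N},\qquad q(t)=\sum_{j=1}^{8N}w_jt^{j-1},
$$
and take $\lambda$ so large that $t_1\le\min\{r,1\}$. Cauchy's estimate on $|t|=2t_1$ gives $\|w_j\|\le e^{4N}(2t_1)^{-j}$. Since $\|w_0\|\le\sqrt\varepsilon$ and $e^{4N}2^{-8N}\le1/\lambda$,
$$
\|w(t)-tq(t)\|\le\sqrt\varepsilon+1/\lambda\qquad(|t|\le t_1). \tag{5}
$$

Suppose that $\sqrt\varepsilon+1/\lambda\le\kappa^2t_0$ for some $\kappa\in(0,1)$. By (4) and (5), $\|q(t)\|\le a+2$ for real $t$ with $t_0\le|t|\le t_1$. Let $S$ be the maximum of $\|q\|$ on $[-t_1,t_1]$. Bernstein's inequality for polynomials, applied to real linear functionals of $q$, gives
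$$
\|q'(t)\|\le\frac{8NS}{\sqrt{t_1^2-t^2}}\le\frac{S}{2t_0}\qquad(-t_0\le t\le t_0).
$$
Every point of $[-t_0,t_0]$ is within $t_0$ of an endpoint. Hence $S\le a+2+S/2$, that is, $S\le2a+4$.

At $t=\kappa t_0$, the derivative bound and (5) give
$$
\|w(t)/t-V(u)\|\le(a+3)\kappa.
$$
At the same point, $\|w(t)/t\|\le a+1$, and the definition of $\varepsilon$ gives
$$
\|w(t)w(t)^*/t^2-M(u)\|_1\le\varepsilon/t^2+a^2b(u)t^2=O(\kappa^2).
$$
Consequently $\|M(u)-V(u)V(u)^*\|_1\le C\kappa$ for all unit vectors $u$, with $C$ independent of $\lambda$ and $\Lambda$.

The cone of sums of squares is closed and does not contain $M$, so this is impossible for a sufficiently small constant $\kappa$. For that constant,
$$
\sqrt\varepsilon>\frac{\kappa^2}{32\sqrt{\lambda N}}-\frac1\lambda,
$$
and the lemma follows. ∎

### 4.2 Upper bound

Estimating $h$ and preparing the corresponding Poisson state gives an error $O(1/\lambda)$. To gain the logarithm, we split $M$ near a preliminary estimate into a square and a small positive remainder. The square is prepared coherently. The remainder is so small that it can be prepared from a sharper estimate that is only rarely available.

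The splitting is an approximate Lebesgue decomposition with respect to the large eigenvalues of $M(x)$.

**Lemma 9.** *There is a constant $C_1$ with the following property. For all small $\ell>0$ and all $|x|\le r$, there is an affine $k\times k$ matrix function $W_x(u)$, with coefficients bounded uniformly in $x$ and $\ell$, such that*
$$
S_x(u):=M(x+u)-W_x(u)W_x(u)^*+C_1\ell^{5/2}I
$$
*satisfies $S_x(u)\ge0$ and $\operatorname{Tr}S_x(u)=O(\ell^{1/4})$ for $|u|\le\ell$.*

*Proof.* Write $M(x+u)=M(x)+M_1(u)+M(u)$, with $M_1$ linear in $u$. Split $\mathcal K$ into the spectral subspaces of $M(x)$ for eigenvalues $\ge\ell^{1/4}$ and $<\ell^{1/4}$. Let $B$ be the first diagonal block of $M(x)$, and let $G(u)$ be the lower left block of $M_1(u)$. Terms involving an empty block are omitted.

We claim that
$$
\|G(u)B^{-1/2}\|\le C|u|. \tag{6}
$$
The argument is that of Glaeser's inequality [16]. Take unit eigenvectors $v,v'$ of $M(x)$ in the first and second subspaces, and let $a$ be the eigenvalue of $v$. For $|u|=1$, compress the inequalities $M(x\pm\sqrt a\,u)\ge0$ to the span of $v$ and $v'$. There $M(x)\le aI$, so the compression of $M_1(u)$ has norm at most $C\sqrt a$. Thus $|\langle v',M_1(u)v\rangle|\le C\sqrt a$, which proves (6).

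Now let $|u|\le\ell$, so that $G=G(u)=O(\ell)$. We have
$$
M(x+u)=\begin{pmatrix}B+O(\ell)&G^*+O(\ell^2)\\G+O(\ell^2)&B'\end{pmatrix}.
$$
Since $\|B^{-1}\|\le\ell^{-1/4}$, the inverse of the upper left block is $B^{-1}+O(\ell^{1/2})$. Positivity of the Schur complement therefore gives $B'\ge GB^{-1}G^*-C\ell^{5/2}I$.

Put $U(u)=\begin{pmatrix}B^{1/2}\\G(u)B^{-1/2}\end{pmatrix}$. For $v=(v_1,v_2)$, using $2\ell^2|v_1||v_2|\le\ell|v_1|^2+\ell^3|v_2|^2$, we obtain
$$
\langle v,M(x+u)v\rangle\ge|U^*v|^2-C\ell|v_1|^2-C\ell^{5/2}|v_2|^2.
$$
By (6),
$$
\ell^{1/4}|v_1|^2\le|B^{1/2}v_1|^2\le2|U^*v|^2+C\ell^2|v_2|^2.
$$
Combining these inequalities gives, for a suitable $C_1$,
$$
M(x+u)\ge(1-C_1\ell^{3/4})UU^*-C_1\ell^{5/2}I.
$$
Let $W_x=\sqrt{1-C_1\ell^{3/4}}\,U$, padded with zero columns. Its coefficients are bounded by (6), and $S_x(u)\ge0$. Both $M(x+u)$ and $W_xW_x^*$ equal $B\oplus0+O(\ell^{1/4})$, which gives the trace bound. ∎

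**Lemma 10.** *For large $\lambda$, there is a channel $\Gamma$ such that*
$$
\sup_{|h|\le r}\big\|\Gamma\big(\gamma(\sqrt\lambda h)^{\otimes3}\big)-\Pi(M(h))\big\|_1\le\frac{C}{\lambda\log\lambda}.
$$

*Proof.* Set
$$
\ell=\lambda^{-9/20},\qquad p=\lambda^{-1/10},\qquad \omega^2=\tfrac15\lambda\log\lambda.
$$
Then $\ell^{1/4}=o(p)$ and $\ell^{5/2}=o(\omega^{-2})$.

Let $g^2$ be the density of $N(0,\lambda I)$ on $\mathbb R^d$. Comparing inner products, we may identify $e(\sqrt\lambda h)$ with the momentum wave function $e^{-\sqrt{-1}\,\xi\cdot h}g(\xi)$. A position measurement then has law $N(h,I/(4\lambda))$.

*First copy.* Measure the position, and round the outcome to the nearest point $x$ of a finite $\ell/4$-net of the ball of radius $r$. Since $\ell\sqrt\lambda=\lambda^{1/20}$, we have $|x-h|\le\ell/2$ except with probability $O(\lambda^{-2})$. In the error estimates below we condition on such an $x$.

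*Second copy.* The linear part of $W_x$ is bounded. For large $\lambda$, (G1) therefore converts $\gamma(\sqrt\lambda h)$ into $\gamma(W_x(h-x))$. By (P3) we obtain
$$
\Pi\big(W_x(h-x)W_x(h-x)^*\big). \tag{7}
$$

*Third copy.* Fix a smooth, real, even function $\chi$ supported in the unit ball, with $\|\chi\|_{L^2}=1$. The function
$$
f(\xi)=\sqrt p\,\omega^{-d/2}\chi(\xi/\omega)/g(\xi)
$$
satisfies
$$
f^2\le Cp\,(\lambda/\omega^2)^{d/2}e^{\omega^2/(2\lambda)}=O\big((\log\lambda)^{-d/2}\big).
$$
For large $\lambda$, multiplication by $f$ is thus the Kraus operator of a filter. The filter succeeds with probability exactly $p$ for every $h$. After success, a position measurement gives $y=h+Z/\omega$, where $Z$ has the density $|\hat\chi|^2$. This density is even and has finite moments of all orders.

Define $Q(y)=\Pi(S_x(y-x))$ for $|y-x|\le\ell$, and $Q(y)=\Pi(0)$ otherwise. On that ball $\operatorname{Tr}S_x\le p$, so $Q(y)\ge(1-p)\Pi(0)$ for all $y$. If the filter succeeds, prepare the state
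$$
p^{-1}\big(Q(y)-(1-p)\Pi(0)\big).
$$
If it fails, prepare $\Pi(0)$. The average output is exactly $\mathbb E\,Q(h+Z/\omega)$.

By (P1) and Lemma 9, $Q$ has uniformly bounded second derivatives in trace norm on $|y-h|\le\ell/2$. The event $|Z|>\omega\ell/2$ has probability $O(\lambda^{-2})$. On its complement, the linear Taylor term averages to zero by symmetry. Hence
$$
\mathbb E\,Q(h+Z/\omega)=\Pi(S_x(h-x))+O(\omega^{-2}). \tag{8}
$$

Given $x$, the outputs (7) and (8) are in a product state. Merging them by (P2) yields $\Pi(M(h)+C_1\ell^{5/2}I)+O(\omega^{-2})$. By (P1), this is $\Pi(M(h))+O(\omega^{-2})$. ∎

**Theorem 11 (exact order of the simulation error).** *Suppose that the singular form of a finite dimensional $C^2$ model is not a sum of squares, and fix $r>0$. There are $c,C>0$ such that, for all large $\lambda$,*
$$
\frac{c}{\lambda\log\lambda}\le\liminf_{n\to\infty}\delta_n(\lambda)\le\limsup_{n\to\infty}\delta_n(\lambda)\le\frac{C}{\lambda\log\lambda}.
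$$

*Proof.* By (G2), every Gaussian model in the definition of $\delta_n(\lambda)$ is a channel image of $\gamma(\sqrt\lambda h)$. Compose that channel with $\Gamma$ and with the operation of Lemma 2. Operations contract the trace norm, so Lemma 8 gives $\delta_n(\lambda)+o(1)\ge c/(\lambda\log\lambda)$.

For the upper bound, apply Lemmas 10 and 3 to $\gamma(A_0h)\otimes\gamma(\sqrt\lambda h)^{\otimes3}$. Its Fisher information is $J(h)+12\lambda|h|^2$, which is at most $13\lambda|h|^2$ for large $\lambda$. Replacing $\lambda$ by $\lambda/13$ finishes the proof. ∎

Theorem 11 also limits conversion between samples. Let $\{\tau_\theta\}$ be a finite dimensional $C^2$ model with the same parameter that satisfies (1), and let $m$ be a large integer. By Theorem 7, $\tau_{h/\sqrt n}^{\otimes mn}$ is obtained, up to $o(1)$, from a Gaussian model with information $O(m)$. Converting it into $\rho_{h/\sqrt n}^{\otimes n}$ on $|h|\le r$ therefore leaves an asymptotic error of at least $c'/(m\log m)$, for some $c'>0$.

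## 5 Examples

### 5.1 A limit law that no Gaussian shift model realizes

For $\theta=(x,y,z)$, let
$$
\rho_\theta=\frac1{1+3|\theta|^2}
\begin{pmatrix}
1&x&y&z\\
x&2x^2+y^2&0&0\\
y&0&2y^2+z^2&0\\
z&0&0&2z^2+x^2
\end{pmatrix}.
$$
The block $\beta_\theta$ is diagonal, but the singular part is $M(\theta)/(1+3|\theta|^2)$, where
$$
M(\theta)=\begin{pmatrix}x^2+y^2&-xy&-xz\\-xy&y^2+z^2&-yz\\-xz&-yz&z^2+x^2\end{pmatrix}.
$$
This is the form of Choi and Lam [12], with
$$
\det M=x^4z^2+y^4x^2+z^4y^2-3x^2y^2z^2.
$$
The determinant is nonnegative by the arithmetic–geometric mean inequality, and the smaller principal minors are clearly nonnegative. Hence $\rho_\theta$ is a state. Its Fisher information at $0$ is $J(h)=4|h|^2$.

We recall why $\det M$ is not a sum of squares of polynomials. By its Newton polygon, the polynomials could involve only $x^2z$, $y^2x$, $z^2y$ and $xyz$. The coefficient of $x^2y^2z^2$ would then be nonnegative.

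Let $P^{(n)}$ be the Schur–Weyl projection on $(\mathbb C^4)^{\otimes n}$ for the partition $(n-3,1,1,1)$. It is one outcome of the usual spectrum measurement [17]. In terms of Schur polynomials in the eigenvalues $p_1\ge\dots\ge p_4$ of $\rho_\theta$,
$$
\operatorname{Tr}\rho_\theta^{\otimes n}P^{(n)}=\binom{n-1}{3}s_{(n-3,1,1,1)}(p)=\binom{n-1}{3}\det\rho_\theta\cdot s_{(n-4)}(p).
$$
Second order perturbation theory gives $p_1=1-2|\theta|^2+o(|\theta|^2)$. Moreover,
$$
p_1^{n-4}\le s_{(n-4)}(p)\le p_1^{n-4}\prod_{i\ge2}(1-p_i/p_1)^{-1}.
$$
Since $\det\rho_\theta=\det M(\theta)/(1+3|\theta|^2)^4$, we conclude that
$$
\lim_{n\to\infty}\operatorname{Tr}\rho_{h/\sqrt n}^{\otimes n}P^{(n)}=\tfrac16\,e^{-2|h|^2}\det M(h).
$$
By Lemma 6, **this limit is not an outcome probability of any measurement on any quantum Gaussian shift model.** Thus (1) cannot be weakened to $O(|\theta|^2)$ in the representation theorem, however the Gaussian model is enlarged. By Theorem 7, $M$ is not a sum of squares, so Theorem 11 applies.

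### 5.2 The smallest dimensions

The conditions of Theorem 7 can fail even for a qutrit. For $\theta=(z,w)\in\mathbb C^2\cong\mathbb R^4$, let
$$
M(\theta)=\begin{pmatrix}2|z|^2+18|w|^2&q\\ \bar q&9|z|^2+|w|^2\end{pmatrix},\qquad q=3z^2+3w^2+8\bar z\bar w.
$$
With $s=|z|^2+|w|^2$, the product of the diagonal entries is $(3s+8|zw|)^2+(3s-8|zw|)^2\ge|q|^2$. Hence $M\ge0$. It is the singular form of the qutrit model proportional to $\binom1\theta\binom1\theta^*+0\oplus M(\theta)$.

Take $z=t\zeta$ and $w=\zeta^5$, where $\zeta^8=1$ and $t$ is either of the two positive roots of $3t^2-8t+3=0$. At these points $M$ has rank one. Its range is spanned by $(\kappa_t\zeta^2,1)$, where
$$
\kappa_t=\frac{16t}{9t^2+1}=\sqrt{\frac{2t^2+18}{9t^2+1}}.
$$
If $M=VV^*$, each column $(f,g)$ of $V$ satisfies $f=\kappa_t\zeta^2g$ at these points. Write $f=f_1z+f_3\bar w+f_5w+f_7\bar z$, and similarly for $g$. Comparing powers of $\zeta$ gives
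$$
f_1=\kappa_tg_7,\qquad f_3=t\kappa_tg_1,\qquad f_5=\kappa_tg_3,\qquad f_7=(\kappa_t/t)g_5.
$$
The two formulas for $\kappa_t$ show, by strict monotonicity, that each of $\kappa_t$, $t\kappa_t$ and $\kappa_t/t$ takes different values at the two roots. So $V=0$, a contradiction.

This yields the exact range of dimensions. The underlying algebraic classification is not claimed as new; see [18] for its dual formulation in terms of separable cones.

**Corollary 12.** *Fix $d,k\ge1$. The conditions of Theorem 7 hold for all finite dimensional $C^2$ models with $d$ parameters and $\dim\ker\rho_0=k$ if and only if $k=1$, or $d\le2$, or $(d,k)=(3,2)$.*

*Proof.* The cases $k=1$ and $d=1$ are immediate. For $d=2$, use the theorem that a Hermitian matrix polynomial of degree at most two, positive semidefinite on $\mathbb R$, equals $Q(t)Q(t)^*$ with $\deg Q\le1$ [19].

For $(d,k)=(3,2)$, write $M(h)=h^ih^jM_{ij}$ with $M_{ij}=M_{ji}$, and define $\hat M(X)=X^{ij}M_{ij}$. This map is positive, because
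$$
\hat M(vv^*)=M(\operatorname{Re}v)+M(\operatorname{Im}v). \tag{9}
$$
By Woronowicz's theorem [20], a positive map from $3\times3$ to $2\times2$ matrices has the form $\Phi_1(X)+\Phi_2(X^\top)$, with $\Phi_1,\Phi_2$ completely positive. Hence $M(h)=(\Phi_1+\Phi_2)(hh^\top)$, and a Kraus representation exhibits a sum of squares.

In all other cases, pad one of the two forms above with zero blocks and unused variables. The result is not a sum of squares, and it is the singular form of $(1-\operatorname{Tr}M(\theta))\oplus M(\theta)$. ∎

### 5.3 Representation without simulation

The auxiliary model in Theorem 7(d) cannot be omitted.

**Theorem 13.** *There is a three-parameter polynomial model on $\mathbb C^4$ that is Gaussian representable, although its singular form is not a sum of squares. Consequently, Gaussian representability is not preserved by products of models.*

*Proof.* We first construct a form that is not a sum of squares, while all its higher tensor powers are. Let $h=(x,y,z)$. Let $v_1,\dots,v_6$ be the vectors $xe_1-ye_2$ and $2ye_1-xe_2$, together with their images under simultaneous cyclic permutations of $(x,y,z)$ and $(e_1,e_2,e_3)$. Put $M_*=\sum_av_av_a^*$, so that $\operatorname{Tr}M_*=7|h|^2$, and set
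$$
M=(M_*-\epsilon|h|^2I)/(7-3\epsilon)
$$
for small $\epsilon>0$.

With brackets denoting coefficients, consider the functional
$$
F(N)=\sum_{\rm cyc}\Big([x^2]N_{11}+\tfrac12[y^2]N_{11}+2[x^2]N_{22}+2\operatorname{Re}\,[xy]N_{12}\Big).
$$
For $v=ah$, with $a$ a complex matrix,
$$
F(vv^*)=|\operatorname{Tr}a|^2+\tfrac12\sum_{\rm cyc}|a_{12}+2a_{21}|^2\ge0.
$$
This formula gives $F(M_*)=0$, while $F(|h|^2I)>0$. Hence $F(M)<0$, and $M$ is not a sum of squares.

We claim that every homogeneous vector polynomial of degree at least three is a polynomial combination of the $v_a$. Modulo such combinations,
$$
xze_2\equiv2yze_1\equiv4xye_3\equiv8xze_2,
$$
so these terms vanish. Also
$$
x^2e_2\equiv2y^2e_2\equiv4z^2e_2,\qquad xye_2\equiv x^2e_1,\qquad yze_2\equiv z^2e_3.
$$
By cyclic symmetry, the degree two part of the quotient is spanned by $x^2e_1$, $y^2e_2$ and $z^2e_3$. In degree three, $xy^2e_2\equiv2xz^2e_2\equiv0$ and $2zy^2e_2\equiv x^2ze_2\equiv0$. Finally,
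$$
x^3e_1\equiv2y^3e_2\equiv4z^3e_3\equiv8x^3e_1,
$$
so these terms vanish too. This proves the claim. In particular, the $v_a(h)$ span $\mathbb C^3$ for $h\ne0$, and $M$ is strictly positive on the unit sphere for small $\epsilon$.

For $m\ge2$, consider the cone generated by $ww^*$, where $w$ is a homogeneous polynomial of degree $m$ with values in $(\mathbb C^3)^{\otimes m}$. Suppose a linear functional $F'$ on matrix forms of degree $2m$ is nonnegative on this cone and vanishes at $M_*^{\otimes m}$. By the Cauchy–Schwarz inequality,
$$
F'\big((v_{a_1}\otimes\dots\otimes v_{a_m})w^*\big)=0
$$
for all such $w$. These products span all matrix forms of degree $2m$: apply the claim to the tensor factors in turn, in degrees $2m,2m-1,\dots,m+1\ge3$. Thus $F'=0$, and $M_*^{\otimes m}$ is an interior point of the cone. Fix $\epsilon$ so small that $M^{\otimes2}$ and $M^{\otimes3}$ lie in their cones.

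Next we build a positive trace-preserving map that sends $\gamma(\sqrt\lambda h)$ to $\Pi(M(h))$ for all $h$. Let $u$ denote a real unit vector. For every $m\ge1$, there is a positive map $\Psi_m$ with
$$
\Psi_m\big((uu^\top)^{\otimes m}\big)=M(u)^{\otimes m},\qquad \operatorname{Tr}\Psi_m(X)\le C^m\operatorname{Tr}X\quad(X\ge0).
$$
For $m=1$, use $\hat M$ from (9). For $m=2,3$, the sums of squares give completely positive maps. Tensor products of these two cover all $m\ge2$.

There are also an integer $N_0$ and a channel sending $(uu^\top)^{\otimes N_0}$ to $M(u)$. The covariant POVM on the symmetric subspace, with density proportional to $(vv^*)^{\otimes N_0}$, returns a unit vector $v\in\mathbb C^3$ with
$$
\mathbb E\,vv^*=(N_0uu^\top+I)/(N_0+3).
$$
Prepare $\hat M((N_0+3)vv^*-I)/N_0$. This has trace one and mean $M(u)$. It is positive for large $N_0$ by (9) and the strict positivity of $M$.

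On the $N$-particle symmetric space, define $\Psi_{N,m}$ for $1\le m\le N$ as follows. If $N\ge N_0m$, use $m$ copies of this channel. Otherwise use $\Psi_m$. In both cases discard the unused particles.

Let $\pi_{N,m}$ be the $\mathrm{Binomial}(N,1/\lambda)$ probabilities. Map $X$ to $\bigoplus_{m\ge1}\pi_{N,m}\Psi_{N,m}(X)$, and put the remaining trace on the vacuum. For $X\ge0$ the remaining trace is nonnegative, because for large $\lambda$ and all $N$,
$$
\sum_{m>N/N_0}\frac{\pi_{N,m}}{\pi_{N,0}}C^m\le\sum_{m\ge1}\Big(\frac{2^{N_0}C}{\lambda-1}\Big)^m\le1.
$$
Count the particles of $\gamma(\sqrt\lambda h)$ and apply these maps. The count is Poisson with mean $\lambda|h|^2$, and the conditional state is $(uu^\top)^{\otimes N}$ with $u=h/|h|$. By Poisson thinning, the output is $\Pi(M(h))$.

Finally, let $\rho_\theta=(1-|\theta|^2)\oplus M(\theta)$ for $|\theta|<1$. Its singular form is $M$, and $A_0=0$, so $J=0$. Lemmas 3 and 5 show that it is Gaussian representable. By Theorem 7, the pure state model in (d) is Gaussian representable, but the product of the two is not. ∎

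## 6 Concluding remarks

For finite dimensional $C^2$ i.i.d. models, the hypothesis $M=0$ in the representation theorem can be relaxed to the requirement that $M$ be a sum of squares. It cannot be dropped. The relaxed condition is exact for simulation by channels, and for representation in the presence of an independent model satisfying (1). These statements are one-sided: they do not assert that a model with $M\ne0$ is q-LAN or equivalent to a Gaussian model.

Two questions remain open. Sections 5.1 and 5.3 show that the Gaussian representable models lie strictly between those satisfying Theorem 7 and all $C^2$ models, and we have no algebraic description of this class. We also do not know whether the bounds in Theorem 11 can be sharpened to a single asymptotic constant.

## Appendix: Terms and notations

For a vector $v$ in a finite dimensional Hilbert space, the *coherent vector* and *coherent state* on the symmetric Fock space are
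$$
e(v)=e^{-|v|^2/2}\bigoplus_{m\ge0}\frac{v^{\otimes m}}{\sqrt{m!}},\qquad \gamma(v)=|e(v)\rangle\langle e(v)|.
$$
In $e(\sqrt\lambda h)$ we regard $h\in\mathbb R^d$ as an element of $\mathbb C^d$.

A *quantum Gaussian shift model* is a family $\phi_h\sim N(Bh,\Sigma)$ of normal states on the von Neumann algebra $\mathrm{CCR}(\operatorname{Im}\Sigma)$, as in [4]. Here $B$ is a real matrix, $\Sigma\ge0$ and $\operatorname{Re}\Sigma>0$. Its SLD Fisher information is $K(h)=(Bh)^\top(\operatorname{Re}\Sigma)^{-1}Bh$. For a real linear map $A$, the family $\gamma(Ah)$ is such a model, with $K(h)=4\|Ah\|^2$.

**(G1)** *For a complex linear contraction $T$ and a vector $w$, there is a channel $\gamma(v)\mapsto\gamma(Tv+w)$.*

Second quantize the isometry $v\mapsto Tv\oplus\sqrt{I-T^*T}\,v$, discard the second factor, and displace by $w$.

**(G2)** *A quantum Gaussian shift model is a channel image of some $\gamma(Ah)$ with $\|Ah\|^2=K(h)/4$. If $K(h)\le\lambda|h|^2$, it is also a channel image of $\gamma(\sqrt\lambda h)$.*

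We use the purification in [4, (4.1)]. Let $X_i$ be the canonical observables and $\Omega$ the GNS vector of $\phi_0$. Put
$$
\Delta_h=\big((\operatorname{Re}\Sigma)^{-1}Bh\big)^iX_i,\qquad \Omega_h=e^{\Delta_h/2-K(h)/4}\Omega,\qquad Ah=\tfrac12\Delta_h\Omega.
$$
The Gaussian quasi-characteristic function [1, Appendix] shows that $\Omega_h$ implements $\phi_h$ and that $\langle\Omega_h,\Omega_g\rangle=\langle e(Ah),e(Ag)\rangle$. The vectors $e(Ah)$ are total in the Fock space over the complex span of $A\mathbb R^d$. The isometry $e(Ah)\mapsto\Omega_h$, followed by restriction to the algebra, is the required channel. If $K(h)\le\lambda|h|^2$, the complex extension of $A$ has norm at most $\sqrt\lambda$, and (G1) applies.

**(G3)** *If unit vectors in a finite dimensional space satisfy $\psi_\theta=\psi_0+A\theta+o(|\theta|)$ with $A\theta\perp\psi_0$, there are channels mapping $\gamma(Ah)$ to $|\psi_{h/\sqrt n}\rangle\langle\psi_{h/\sqrt n}|^{\otimes n}+o(1)$.*

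Up to a phase, $\psi_{h/\sqrt n}$ is the normalization of $\psi_0+v_n/\sqrt n$, where $v_n\perp\psi_0$ and $v_n\to Ah$ uniformly on compact sets. Identify the $n$th symmetric power with the sectors $m\le n$ of the Fock space over $\psi_0^\perp$. The $n$th tensor power becomes
$$
(1+|v_n|^2/n)^{-n/2}\bigoplus_{m\le n}\sqrt{\tbinom nm n^{-m}}\;v_n^{\otimes m}.
$$
This converges to $e(Ah)$, uniformly on compact sets, by dominated convergence. The channel uses this identification on the sectors $m\le n$ and prepares a fixed state otherwise.

The *Poisson state* [13] with intensity $B\ge0$ on $\mathcal K$ is
$$
\Pi(B)=e^{-\operatorname{Tr}B}\bigoplus_{m\ge0}\frac{B^{\otimes m}}{m!}\qquad\text{on }\bigoplus_{m\ge0}\mathcal K^{\otimes m}.
$$

**(P1)** This series defines an entire function of $B$ in trace norm. Its first and second derivatives are therefore bounded on bounded sets.

**(P2)** Counting the particles of $\Pi(B)\otimes\Pi(B')$, concatenating them, and permuting them uniformly gives $\Pi(B+B')$. This follows from the binomial expansion.

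**(P3)** Regard a $k\times k$ matrix $W$ as a vector in $\mathcal K\otimes\mathbb C^k$. Counting the particles of $\gamma(W)$ and discarding the second factor of each gives $\Pi(WW^*)$.
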